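\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Ran}{\operatorname{Ran}}
\newcommand{\lin}{\operatorname{span}}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\BB}{\mathfrak{B}}
\newcommand{\KK}{\mathfrak{K}}
\newcommand{\Al}{\mathfrak{A}}
\newcommand{\GG}{\mathfrak{G}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\RR}{\mathsf{R}}
\newcommand{\Rsr}{\mathsf{R}_{\mathrm{sr}}}
\newcommand{\Rcc}{\mathsf{R}_{\mathrm{cc}}}
\newcommand{\Cea}{C_{\mathrm{ea}}}
\newcommand{\er}{\Psi^{\mathrm{er}}_{p,d}}
\newcommand{\ad}{\Psi^{\mathrm{ad}}_{\gamma}}

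\begin{document}

\title{Discontinuity of the capacity of a quantum channel\\ for simulating another channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the maximal rate at which one finite-dimensional quantum channel simulates another by encoding and decoding, with vanishing diamond-norm error. Unlike the basic capacities, this rate is a discontinuous function of the simulating channel, even if shared randomness is free.

First, we prove an inequality for tensor powers of a channel of full Kraus rank, with an exponent independent of the number of factors.

We deduce that the rate drops from $1$ by a fixed amount under every sufficiently small full-rank perturbation of the target channel, if the target is an erasure channel, an amplitude damping channel, or any channel in an open dense subset of the boundary of the set of channels on $\mathbb{C}^d$. An injective Pauli channel with positive quantum capacity is a point of continuity if and only if its errors form a coset of a subgroup.

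Finally, we estimate the jump. For the $d$-dimensional erasure channel with erasure probability $p<1/2$ the rate falls to $(1-2p)/(1-p)+O(1/\log d)$. For erasure and amplitude damping channels with parameter in $[1/2,1)$, arbitrarily weak depolarizing noise reduces it to exactly zero.
\end{abstract}

\noindent{\it Keywords}: channel simulation, continuity of capacities, Kraus rank, compatible channels, quantum mutual information, erasure channel, Pauli channel

\section{Introduction}

A small perturbation of a quantum channel changes its basic capacities only slightly. Leung and Smith \cite{LS} proved this with bounds depending on the output dimension, and Shirokov \cite{Sh} with bounds depending on the input dimension or energy. Singh and Wilde \cite{SW} recently added the two-way assisted quantum capacity to the list.

There is a natural candidate for a common explanation. If $\Phi$ is close to $\Psi$, one might correct the small difference by a code, so that $(1+\delta)n$ uses of $\Phi$ reproduce $n$ uses of $\Psi$. Every code for $\Psi$, whatever its purpose, would then yield an almost equally good code for $\Phi$. The question is thus whether
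\begin{equation}\label{stable}
\RR(\Phi\to\Psi)\longrightarrow \RR(\Psi\to\Psi)=1\quad\text{as}\quad\Phi\longrightarrow\Psi,
\end{equation}
where $\RR(\Phi\to\Psi)$ is the capacity of $\Phi$ with respect to a nonconstant reference channel $\Psi$ in the sense of Kretschmann and Werner \cite{KW}. We call $\Psi$ \emph{stable} if (\ref{stable}) holds.

Several known results point to a positive answer. The noiseless channel is stable, since the quantum capacity is continuous. With free entanglement the simulation rate is the ratio of the entanglement-assisted capacities \cite{BDHSW,BCR}. For classical channels with shared randomness it is the ratio of the Shannon capacities \cite{BDHSW}. In the interior of the set of channels there is a simple simulation by mixing \cite[Section VI]{LS}. For bipartite states and two-way classical communication, Schmitt and Sutter \cite{SS} convert copies of a state into copies of a nearby one using few Bell pairs.

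We show that (\ref{stable}) nevertheless fails for standard channels and for generic channels with deficient Kraus rank. The failure is caused by every small perturbation of full Kraus rank. Roughly speaking, a code of rate close to one cannot remove a weak unwanted noise while leaving the wanted noise intact.

This resembles the Eastin--Knill theorem \cite{EK} and Marvian's theorem on coherence distillation \cite{Mar}, but no symmetry is imposed on the codes here. It also differs from the no-purification bounds of Fang and Liu \cite{FL}, whose error estimates decay exponentially with the number of channel uses.

Sections 2 and 3 contain notation and the definitions of the simulation rates.

In Section 4 we prove the main tool, Lemma \ref{basic}. It says that an event which is improbable at the output of $\Phi^{\otimes m}$, where $\Phi$ has full Kraus rank, stays improbable after multiplication by certain smoothed operators, uniformly in $m$.

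In Section 5 we obtain a general sufficient condition for instability (Theorem \ref{main}). We apply it to particular and to generic channels, and we classify the stable channels among injective Pauli channels with positive quantum capacity (Theorem \ref{pauli}).

In Section 6 we estimate the size of the jump, allowing free forward classical communication. For erasure targets we get bounds that are tight for large dimension (Theorem \ref{erasure}). For depolarized antidegradable channels we find an obstruction to simulating even a single use of the target (Theorem \ref{zero}). This single-use notion of simulation was considered by Hastings \cite{Has}.

\section{Preliminaries}

\subsection{Basic notations and auxiliary lemmas}

All systems are finite-dimensional, $d_A=\dim\HH_A$, and logarithms are natural. We write $\omega[X]=\Tr\omega X$ and omit identity factors in tensor products. A \emph{contraction} is an operator of norm at most $1$. The entropy, the binary entropy and the mutual information are denoted by $H$, $h_2$ and $I(\cdot\!:\!\cdot)$.

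For a channel $\Phi:A\to B$ let $\Phi^*$ be the dual map and $\widehat\Phi:A\to E$ a complementary channel. The mutual information of $\Phi$ at $\rho$ is
$$
I(\Phi,\rho)=H(\rho)+H(\Phi(\rho))-H(\widehat\Phi(\rho)),
$$
and $\Cea(\Phi)=\max_\rho I(\Phi,\rho)$. The quantum capacity $Q(\Phi)$ is continuous in $\Phi$ \cite{LS}. The channel that maps every state to $I_B/d_B$ is denoted by $\Delta_B$.

A channel is \emph{strictly positive} if its Choi operator is invertible, that is, if it has full Kraus rank $d_Ad_B$. These channels form the interior of the convex set of all channels from $A$ to $B$. For example, $(1-\varepsilon)\Psi+\varepsilon\Delta_B$ is strictly positive for every channel $\Psi$ and every $\varepsilon\in(0,1]$.

We use the following known facts.

\smallskip
\noindent(F1) \cite[Lemma 4]{Sh} If $\frac12\|\rho_{RB}-\sigma_{RB}\|_1\le\varepsilon\le1$, then
$$
|I(R\!:\!B)_\rho-I(R\!:\!B)_\sigma|\le 2\varepsilon\log d_R+2(1+\varepsilon)h_2\bigl(\tfrac{\varepsilon}{1+\varepsilon}\bigr).
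$$

\noindent(F2) If $\Lambda:B\to C$ is a channel and $I(R\!:\!B)_\omega-I(R\!:\!C)_{\Lambda(\omega)}\le\varepsilon$, then there is a channel $\PP:C\to B$ with $\|\PP\Lambda(\omega)-\omega\|_1\le2\sqrt\varepsilon$. This is the Fawzi--Renner theorem \cite{FR} applied to a Stinespring dilation of $\Lambda$.

\smallskip
\noindent(F3) \cite{Fr,HT} Let $E_u(\rho\|\sigma)=\max_{0\le Y\le I}(\rho[Y]-u\,\sigma[Y])$. The relative entropy of $\rho$ and $\sigma$ equals
$$
\int_1^\infty E_u(\rho\|\sigma)\frac{du}{u}+\int_1^\infty E_u(\sigma\|\rho)\frac{du}{u^2}.
$$
The second integral lies in $[0,1]$.

\smallskip
\noindent(F4) Let $D\subset\mathbb{C}$ be a bounded convex domain, $S\subset D$ a closed nondegenerate segment and $S'\subset D$ a compact set. There is $\theta\in(0,1]$ such that $\max_{S'}|f|\le(\max_S|f|)^\theta$ for every holomorphic $f$ on $D$ with $|f|\le1$. This follows from the two-constants theorem \cite[Section 4.3]{Ran}.

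\begin{lemma}\label{loss}
\emph{A)} If systems $U$ and $C$ are obtained from $R$ and $B$, respectively, by local channels, then
$$
I(R\!:\!B)-I(U\!:\!B)\ge I(R\!:\!C)-I(U\!:\!C).
$$
\emph{B)} Let $\beta$ be a state of $RA^mZ$ with marginals $\beta_j$ on $A_j$. Let $B_j$ be obtained from $A_j$ by a channel $\Phi$, and $C_j$ from $B_j$ by a channel $\DD$. Then
$$
I(R\!:\!B^mZ)-I(R\!:\!C^mZ)\le\sum_{j=1}^m\bigl[I(\Phi,\beta_j)-I(\DD\Phi,\beta_j)\bigr].
$$
\end{lemma}

\begin{proof}
A) If $R\to UU'$ is a Stinespring isometry, the two sides are $I(U'\!:\!B|U)$ and $I(U'\!:\!C|U)$. So the claim is the data processing inequality.

B) We use the telescopic method of \cite{LS} and replace $B_j$ by $C_j$ for one $j$ at a time. Let $L$ consist of $Z$ and the other $m-1$ outputs. The decrease at step $j$ is
$$
I(R\!:\!B_j|L)-I(R\!:\!C_j|L)\le I(RL\!:\!B_j)-I(RL\!:\!C_j).
$$
The system $RL$ is obtained by a channel from a system purifying $\beta_j$. Hence part A bounds this by $I(\Phi,\beta_j)-I(\DD\Phi,\beta_j)$.
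\end{proof}

\subsection{Injective channels}

A channel is \emph{injective} if it is injective as a linear map. An injective channel $\Phi$ has the Hermitian-preserving left inverse $\Phi^{-}=(\Phi^*\Phi)^{-1}\Phi^*$, which depends continuously on $\Phi$.

\begin{lemma}\label{opt}
If $\Psi$ is injective, then $\rho\mapsto I(\Psi,\rho)$ has a unique maximizer $\rho_\Psi$, and $\rho_\Psi$ is invertible.
\end{lemma}

\begin{proof}
The function $H(\rho)-H(\widehat\Psi(\rho))$ is a conditional entropy and hence concave. The function $H(\Psi(\rho))$ is strictly concave by injectivity. This gives uniqueness.

Suppose that a unit vector $v$ is orthogonal to the support of $\rho=\rho_\Psi$. Let $\kappa$ be the weight of $\widehat\Psi(|v\rangle\langle v|)$ on the kernel of $\sigma=\widehat\Psi(\rho)$. If $\kappa=1$, the environment distinguishes $v$ perfectly from every vector $w$ in the support of $\rho$. Then $\Psi(|w\rangle\langle v|)=0$, contrary to injectivity. So $\kappa<1$.

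Put $\rho_t=(1-t)\rho+t|v\rangle\langle v|$. We have $H(\rho_t)=(1-t)H(\rho)+h_2(t)$ and $H(\Psi(\rho_t))\ge(1-t)H(\Psi(\rho))$. Let $\tau$ be the maximally mixed state on $\ker\sigma$, or $\tau=\sigma$ if the kernel is trivial. Then
$$
H(\widehat\Psi(\rho_t))\le-\Tr\widehat\Psi(\rho_t)\log((1-t)\sigma+t\tau)=H(\sigma)+\kappa t\log(1/t)+O(t).
$$
Thus $I(\Psi,\rho_t)\ge I(\Psi,\rho)+(1-\kappa)t\log(1/t)-O(t)$, which contradicts maximality.
\end{proof}

\section{Simulation rates}

Let $\Phi:A\to B$ and $\Psi:A'\to B'$ be channels. An \emph{$(n,m)$-code} consists of a finite family of completely positive maps $\mathcal{E}_z:A'^n\to A^m$ whose sum is a channel, and of channels $\Lambda_z:B^m\to B'^n$. Its \emph{error} is
$$
\eta=\tfrac12\Bigl\|\sum_z\Lambda_z\Phi^{\otimes m}\mathcal{E}_z-\Psi^{\otimes n}\Bigr\|_\diamond .
$$
We distinguish three classes of codes:
\begin{itemize}
\item unassisted codes, where $z$ takes one value;
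\item codes with shared randomness, where each $\mathcal{E}_z$ is a multiple of a channel;
\item all codes, where $z$ is a free classical message from the sender to the receiver.
\end{itemize}
For each class the \emph{simulation rate} is the supremum of $\liminf n/m_n$ over sequences of $(n,m_n)$-codes with error tending to zero. It is $0$ if there is no such sequence. The three rates are denoted by
$$
\RR(\Phi\to\Psi)\le\Rsr(\Phi\to\Psi)\le\Rcc(\Phi\to\Psi).
$$
Feedback and prior entanglement are not allowed. For the noiseless qubit channel, $\RR(\Phi\to\id_2)=Q(\Phi)/\log2$ \cite{KW}.

In all converse arguments we apply the code to $\phi^{\otimes n}$, where $\phi$ is a pure state of $RA'$, and we store $z$ in a classical system $Z$. The references $R_1,\dots,R_n$ are independent, so
\begin{equation}\label{chain1}
I(R^n\!:\!B^mZ)=\sum_{i=1}^nI(R_i\!:\!B^mZR_{<i}).
\end{equation}
For a code with shared randomness, $R^n$ is independent of $Z$. Hence, for any system $U$ obtained from $R^n$ by a channel,
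\begin{equation}\label{chain2}
I(U\!:\!B^mZ)=\sum_{j=1}^m\bigl[I(UZB_{<j}\!:\!B_j)-I(ZB_{<j}\!:\!B_j)\bigr].
\end{equation}
Here $I(UZB_{<j}\!:\!B_j)\le I(\Phi,\beta_j)$, where $\beta_j$ is the state of $A_j$. With (F1), these formulae give the familiar bound
\begin{equation}\label{ea}
\Rsr(\Phi\to\Psi)\le\Cea(\Phi)/\Cea(\Psi)
\end{equation}
for nonconstant $\Psi$. In particular, $\RR(\Psi\to\Psi)=\Rsr(\Psi\to\Psi)=1$.

\section{Basic lemma}

We call a pair of channels $\Phi:A\to B$, $\DD:B\to C$ \emph{admissible} if $\DD$ is strictly positive and there is a strictly positive channel $\Gamma:A\to BC$ with marginals $\Phi$ and $\DD\Phi$. Thus the system $C$ can be produced in two ways: from the output $B$, or alongside it. Both marginals of $\Gamma$ are strictly positive.

The next lemma plays the role that reverse hypercontractivity \cite{MOS} plays for product measures. Its proof connects the two ways of producing $C$ by analytic continuation. The factorization (\ref{fact}) is of the type introduced by Christensen and Sinclair \cite{CS}.

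\begin{lemma}\label{basic}
For every admissible pair $(\Phi,\DD)$ there is $\theta\in(0,1]$ with the following property. Let $m\in\mathbb{N}$, let $L,L'$ be any systems, and let $\omega=\Phi^{\otimes m}(\beta)$ for a state $\beta$ of $A^mLL'$. Let $X$ be a contraction on $B^mL$, let $Y$ be a contraction on $C^mL'$, and put $y=(\DD^*)^{\otimes m}(Y)$. Then
\begin{equation}\label{key}
\omega[y^*X^*Xy]\le\omega[X^*X]^{\theta}.
\end{equation}
The same holds if $X$ and $Y$ are both controlled by an additional classical system $Z$.
\end{lemma}

\begin{proof}
The last assertion follows from (\ref{key}) by conditioning on $z$ and concavity of $x^\theta$.

Let $\Theta=\DD\Phi$. Let $\mathcal{V}$ be the complex affine space of all linear maps $\Xi:\BB(\HH_{BC})\to\BB(\HH_A)$ such that
$$
\Xi(b\otimes I)=\Phi^*(b),\qquad\Xi(I\otimes c)=\Theta^*(c).
$$
It contains $\Gamma^*$ and the map defined by $\Xi_*(b\otimes c)=\Phi^*(b\,\DD^*(c))$.

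\emph{Step 1: a convex domain in $\mathcal{V}$.} Let $V:\HH_A\to\HH_{BE}$ and $W:\HH_A\to\HH_{CE'}$ be minimal Stinespring isometries of $\Phi$ and $\Theta$. The map
\begin{equation}\label{bij}
\BB(\HH_B)\otimes\HH_A\ni b\otimes\xi\mapsto bV\xi\in\HH_{BE}
\end{equation}
is onto by minimality. It is bijective because $d_E=d_Ad_B$. The analogous map is bijective for every strictly positive channel. Hence each $\Xi\in\mathcal{V}$ has a unique representation
\begin{equation}\label{fact}
\Xi(b\otimes c)=V^*b\,M_\Xi\,c\,W,\qquad M_\Xi:\HH_{CE'}\to\HH_{BE},
\end{equation}
and $M_\Xi$ is an affine function of $\Xi$.

The marginal conditions give $M_\Xi W=V$ and $V^*M_\Xi=W^*$. So $M_\Xi=VW^*\oplus T_\Xi$, where $T_\Xi$ maps $(\Ran W)^\perp$ into $(\Ran V)^\perp$. The set
$$
\mathcal{U}=\{\Xi\in\mathcal{V}:\|T_\Xi\|<1\}
$$
is bounded, convex and open in $\mathcal{V}$. On it we have $\|M_\Xi\|=1$.

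\emph{Step 2: $\Gamma^*$ and $\Xi_*$ belong to $\mathcal{U}$.} Suppose that $M_\Xi=J_1^*J_2$ with isometries $J_1,J_2$, and that
\begin{equation}\label{angle}
J_2v\in\Ran J_1\quad\text{only for}\quad v\in\Ran W.
\end{equation}
Then $\|T_\Xi v\|<\|v\|$ for all nonzero $v\perp\Ran W$, so $\Xi\in\mathcal{U}$. To check (\ref{angle}), fix a basis $c_0=I,c_1,c_2,\dots$ of $\BB(\HH_C)$ and write $v=\sum_lc_lW\xi_l$.

For $\Xi=\Gamma^*$ let $V_\Gamma$ be a minimal Stinespring isometry of $\Gamma$, and put
$$
J_1(bV\xi)=(b\otimes I)V_\Gamma\xi,\qquad J_2(cW\xi)=(I\otimes c)V_\Gamma\xi.
$$
These are isometries because the marginals of $\Gamma$ are $\Phi$ and $\Theta$. If $J_2v\in\Ran J_1$, then injectivity of (\ref{bij}) for $\Gamma$ gives $\xi_l=0$ for all $l\neq0$.

For $\Xi=\Xi_*$ let $V_\DD$ be a minimal Stinespring isometry of $\DD$, and put
$$
J_1=V_\DD\otimes I_E,\qquad J_2(cW\xi)=c\,(V_\DD\otimes I_E)V\xi.
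$$
If $J_2v\in\Ran J_1$, then injectivity of (\ref{bij}) for $\DD$, tensored with $\HH_E$, gives $V\xi_l=0$ for all $l\ne0$. So (\ref{angle}) holds in both cases.

\emph{Step 3: a bounded polynomial.} For $\Xi\in\mathcal{V}$ define
$$
f(\Xi)=\beta\bigl[(V^*)^{\otimes m}\,y^*X^*X\,M_\Xi^{\otimes m}\,Y\,W^{\otimes m}\bigr].
$$
This is a holomorphic polynomial on $\mathcal{V}$, and $|f|\le1$ on $\mathcal{U}$. By (\ref{fact}), $f(\Xi_*)=\omega[y^*X^*Xy]$.

Suppose that $\Xi\in\mathcal{V}$ is completely positive. Then it is dual to a channel $\Gamma':A\to BC$. The state $\omega'=\Gamma'^{\otimes m}(\beta)$ extends $\omega$, and $f(\Xi)=\omega'[y^*X^*XY]$. Here $X$ and $Y$ act on different systems and commute. So the Cauchy--Schwarz inequality gives
\begin{equation}\label{real}
|f(\Xi)|=|\omega'[(y^*X^*Y)X]|\le\omega[X^*X]^{1/2}.
\end{equation}

\emph{Step 4: analytic continuation.} The linear space $\mathcal{V}-\Gamma^*$ is invariant under $\Xi\mapsto\Xi(\,\cdot^{\,*})^*$. It therefore has a complex basis $\Xi_1,\dots,\Xi_N$ consisting of Hermitian-preserving maps. Since $\Gamma$ is strictly positive and $\Gamma^*\in\mathcal{U}$, we can scale this basis so that $\Gamma^*+\sum_l\zeta_l\Xi_l$ lies in $\mathcal{U}$ when all $|\zeta_l|<2$, and is completely positive when all $\zeta_l\in[-1,1]$.

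Starting from (\ref{real}), apply (F4) in the variables $\zeta_1,\dots,\zeta_N$ in turn. This gives $|f|\le\omega[X^*X]^{\theta'}$ on the polydisc $|\zeta_l|\le1$, for some $\theta'>0$.

A complex line through $\Gamma^*$ and $\Xi_*$ meets $\mathcal{U}$ in a bounded convex domain. This domain contains $\Xi_*$ and a segment lying in the polydisc. One more application of (F4) gives (\ref{key}). All the domains and segments depend only on $\Phi$, $\DD$ and $\Gamma$, and hence so does $\theta$.
\end{proof}

Admissible pairs are supplied by the following lemma.

\begin{lemma}\label{adm}
Let $\Upsilon:A\to B$ be an injective channel, and let $\DD_0:B\to C$ be a channel such that $\DD_0\Upsilon=\mathcal{C}\widehat\Upsilon$ for some channel $\mathcal{C}$. Let $s\in(0,1)$. Then every strictly positive $\Phi$ sufficiently close to $\Upsilon$ belongs to an admissible pair $(\Phi,\DD_\Phi)$, where $\DD_\Phi\to(1-s)\DD_0+s\Delta_C$ as $\Phi\to\Upsilon$.
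\end{lemma}

\begin{proof}
By continuity of the Stinespring representation \cite{KSW}, we can choose isometries $V_\Phi\to V_\Upsilon$ with a fixed, sufficiently large environment. Extend $\mathcal{C}$ to this environment and apply it after $V_\Phi$. We obtain a channel $\Gamma_0:A\to BC$ with marginals $\Phi$ and $\Theta_0$, where $\Theta_0\to\DD_0\Upsilon$. Put
$$
\DD_\Phi=(1-s)\DD_0+s\Delta_C+(1-s)(\Theta_0-\DD_0\Phi)\Phi^-.
$$
The last term is Hermitian-preserving, has traceless values and tends to zero. So $\DD_\Phi$ is a strictly positive channel when $\Phi$ is close to $\Upsilon$.

The channel $\rho\mapsto(1-s)\Gamma_0(\rho)+s\,\Phi(\rho)\otimes I_C/d_C$ is strictly positive. Its marginals are $\Phi$ and $(1-s)\Theta_0+s\Delta_C=\DD_\Phi\Phi$.
\end{proof}

\section{Discontinuity of the simulation rate}

\subsection{General case}

With a channel $\Psi:A\to B$ having Kraus operators $K_a$ we associate the spaces
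$$
\KK_\Psi=\lin\{K_a\},\qquad\GG_\Psi=\lin\{K_a^*K_b\}=\Ran\widehat\Psi^*,
$$
and the unital $*$-algebra
$$
\Al_\Psi=\{b\in\BB(\HH_B):\ b\,\KK_\Psi\subseteq\KK_\Psi,\ b^*\KK_\Psi\subseteq\KK_\Psi\}.
$$
We always have $\Psi^*(\Al_\Psi)\subseteq\GG_\Psi$. Condition $(*)$ below requires this inclusion to be strict in a way that a channel can detect.

\begin{theorem}\label{main}
Let $\Psi:A\to B$ be an injective channel such that $\Psi(I_A)$ is invertible. Assume that
\begin{itemize}
\item[$(*)$] there is a channel $\mathcal{T}:A\to A$ with $\mathcal{T}(\rho_\Psi)=\rho_\Psi$ such that $\mathcal{T}^*$ fixes every element of $\Psi^*(\Al_\Psi)$ but not every element of $\GG_\Psi$.
\end{itemize}
Then there is $c>0$ such that
$$
\Rsr(\Phi\to\Psi)\le1-c
$$
for all strictly positive channels $\Phi$ in some neighbourhood of $\Psi$. In particular, $\Psi$ is not stable.

Condition $(*)$ holds whenever $\Psi^*(\Al_\Psi)=\mathbb{C}I_A\ne\GG_\Psi$.
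\end{theorem}

The proof uses the slightly informative outputs $C_j$ of an admissible pair. Lemma \ref{basic} shows that, for a code of rate close to one, they see each simulated output only through $\Al_\Psi$. On the other hand, they see each real input through all of $\GG_\Psi$. We compare the two facts by a letter-by-letter argument in the spirit of Koashi and Imoto \cite{KI}.

\begin{proof}
For the last assertion take $\mathcal{T}(\rho)=\rho_\Psi\Tr\rho$.

\emph{Step 1: single-letter objects.} Let $C$ be the environment of $\Psi$. For small $t>0$ the map
$$
\DD_0=\Delta_C+t(\widehat\Psi-\Delta_C)\Psi^-
$$
is a channel from $B$ to $C$, and $\DD_0\Psi=(1-t)\Delta_C+t\widehat\Psi$. So Lemma \ref{adm} applies to $\Upsilon=\Psi$. We take $s=1/2$ and put $\DD=\frac12(\DD_0+\Delta_C)$. Note that $\Ran(\DD\Psi)^*=\GG_\Psi$.

Let $\phi_{RA}$ be the canonical purification of $\rho_\Psi$. It has full Schmidt rank by Lemma \ref{opt}. Put
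$$
J_{RB}=\Psi(\phi),\qquad\tilde J_{RC}=\DD(J),\qquad c_*=I(R\!:\!B)_J=\Cea(\Psi)>0.
$$
Let $P$ be the support projector of $J$, and $P^\perp=I-P$. The range of $P$ consists of the vectors $(I_R\otimes K)|\phi\rangle$ with $K\in\KK_\Psi$. Hence
\begin{equation}\label{comm}
\Al_\Psi=\{b:\ [P,I_R\otimes b]=0\}.
\end{equation}

Let $\mathfrak{F}$ be the set of channels $\MM:R\to R$ such that
$$
\phi[\MM^*(r)\otimes x]=\phi[r\otimes x]\quad\text{for all }r\in\BB(\HH_R),\ x\in\Psi^*(\Al_\Psi).
$$
It is compact and closed under composition. A channel $\MM$ fixes $\tilde J$ if and only if the same identity holds for all $x\in\GG_\Psi$. So every channel fixing $\tilde J$ lies in $\mathfrak{F}$.

Choose $\NN\in\mathfrak{F}$ minimizing $I(R\!:\!B)_{\NN(J)}$, and denote the minimum by $c_0$. We claim that there is $\delta>0$ such that
\begin{equation}\label{gap}
\MM(\tilde J)=\tilde J\quad\Longrightarrow\quad I(R\!:\!B)_{\MM(J)}\ge c_0+\delta.
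\end{equation}
The state $(\id_R\otimes\mathcal{T})(\phi)$ extends $\rho_\Psi$, so it equals $(\NN_1\otimes\id_A)(\phi)$ for a channel $\NN_1$ on $R$. By $(*)$, $\NN_1\in\mathfrak{F}$ and $\NN_1(\tilde J)\ne\tilde J$. Let $\NN_0=\frac12(\id+\NN_1)\in\mathfrak{F}$. The states $\tilde J$ and $\NN_1(\tilde J)$ have the same marginals. So strict concavity of the entropy and data processing give
$$
\delta:=I(R\!:\!C)_{\tilde J}-I(R\!:\!C)_{\NN_0(\tilde J)}>0.
$$
If $\MM$ fixes $\tilde J$, then $\NN_0\MM\in\mathfrak{F}$, and Lemma \ref{loss}A yields
$$
I(R\!:\!B)_{\MM(J)}-c_0\ge I(R\!:\!B)_{\MM(J)}-I(R\!:\!B)_{\NN_0\MM(J)}\ge\delta.
$$
This proves (\ref{gap}).

\emph{Step 2: choice of codes.} Suppose the theorem is false. Then there are strictly positive channels $\Phi_k\to\Psi$ with $\liminf_k\Rsr(\Phi_k\to\Psi)\ge1$. By Lemma \ref{adm}, for large $k$ there are admissible pairs $(\Phi_k,\DD_k)$ with $\DD_k\to\DD$. Let $\theta_k$ be their exponents from Lemma \ref{basic}.

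For each $k$ choose an $(n,m)$-code with shared randomness such that $n/m\ge1-o(1)$ and its error satisfies $\eta_k^{\theta_k}=o(1)$. From now on $o(\cdot)$ refers to $k\to\infty$, uniformly in all other choices. Apply the code to $\phi^{\otimes n}$. Let $\omega$ be the resulting state of $R^nB^mZ$, and let $\tilde\omega=\DD_k^{\otimes m}(\omega)$.

By (F1) and (\ref{chain2}) there is a positive $\epsilon=o(1)$ such that
$$
I(R_i\!:\!B^mZ)\ge c_*-\epsilon\quad\text{for all }i,\qquad I(R^n\!:\!B^mZ)\le m\Cea(\Phi_k)\le n(c_*+\epsilon).
$$
Together with (\ref{chain1}) this shows that $m/n\to1$.

Let $a_l$ be the average of $I(R_i\!:\!B^mZR_{S\setminus i})$ over all $l$-element sets $S\subseteq\{1,\dots,n\}$ and all $i\in S$. Then $a_l\ge c_*-\epsilon$. Averaging (\ref{chain1}) over all orderings of the references gives $\sum_la_l\le n(c_*+\epsilon)$. Hence $a_l\le c_*+2\sqrt\epsilon$ for some $l\ge(1-\sqrt\epsilon)n$.

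Choose an $l$-element set $S$ whose average is at most $a_l$. Discard the references outside $S$ and write $n$ for $l$. We still have $m/n\to1$ and
\begin{equation}\label{full}
I(R^n\!:\!B^mZ)=nc_*+o(n).
\end{equation}
Put $T_i=B^mZR_{S\setminus i}$ and $\tilde T_i=C^mZR_{S\setminus i}$. By Markov's inequality,
\begin{equation}\label{good}
I(R_i\!:\!T_i)=c_*+o(1)
\end{equation}
for all but $o(n)$ indices $i$.

\emph{Step 3: one simulated letter.} We show that (\ref{good}) implies
\begin{equation}\label{inv}
\bigl\|\NN(\tilde\omega_{R_i\tilde T_i})-\tilde\omega_{R_i\tilde T_i}\bigr\|_1=o(1),
\end{equation}
where $\NN$ acts on $R_i$.

Let $\Lambda:T_i\to B$ apply the decoder and keep only its $i$-th output. Then $\frac12\|\Lambda(\omega)-J\|_1\le\eta_k$. By (\ref{good}), (F1) and (F2), there is a channel $\PP:B\to T_i$ such that
\begin{equation}\label{rec}
\|\PP(J)-\omega\|_1=o(1).
\end{equation}
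Hence $\Lambda\PP(J)=J+o(1)$.

If a channel $\mathcal{L}$ on $B$ fixes $J$ exactly, then $J[\mathcal{L}^*(P)]=1$, so $\mathcal{L}^*(P)\ge P$. Such a channel also fixes the invertible operator $I_R\otimes J_B$, which forces $\mathcal{L}^*(P)=P$. By compactness of the set of channels on $B$, the operator $G=\Lambda^*(P^\perp)$ therefore satisfies
$$
\PP^*(G)=P^\perp+o(1).
$$
Since $0\le G\le I$, we get
$$
0\le\PP^*(G^2)-\PP^*(G)^2\le\PP^*(G)-\PP^*(G)^2=o(1).
$$
In terms of a Stinespring isometry $V_\PP$ of $\PP$, this says $\|(I-V_\PP V_\PP^*)GV_\PP\|=o(1)$. Consequently, for every contraction $y$ on $T_i$,
\begin{equation}\label{mult}
\PP^*(Gy)=P^\perp\PP^*(y)+o(1).
\end{equation}

Let $Y$ be a Hermitian contraction on $\tilde T_i$ that is diagonal in $Z$. Put $y=(\DD_k^*)^{\otimes m}(Y)$ and $b=\PP^*(y)$. The operator $G$ acts only on $R_iB^mZ$, is diagonal in $Z$, and satisfies $\omega[G]\le\eta_k$. So Lemma \ref{basic} with $X=G^{1/2}$ gives $\omega[yGy]=o(1)$. By (\ref{mult}), the Schwarz inequality for $\PP^*$, and (\ref{rec}),
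$$
J[bP^\perp b]\le J[\PP^*(yG^2y)]+o(1)\le\omega[yGy]+o(1)=o(1).
$$
Thus $P^\perp bP=o(1)$. As $b$ is Hermitian, $[P,I_R\otimes b]=o(1)$. By (\ref{comm}), $\Al_\Psi$ is the kernel of a fixed linear map, so $b$ lies within $o(1)$ of $\Al_\Psi$.

Since $\NN\in\mathfrak{F}$, for every contraction $r$ on $R_i$ we obtain
$$
\tilde\omega[(\NN^*(r)-r)\otimes Y]=J[(\NN^*(r)-r)\otimes b]+o(1)=o(1).
$$
Every contraction on $R_i\tilde T_i$ that is diagonal in $Z$ is a sum of $2d_A^2$ such products $r\otimes Y$. This proves (\ref{inv}).

\emph{Step 4: all simulated letters.} Let $U_i$ be obtained from $R_i$ by the channel $\NN$. For $O=B^mZ$ or $O=C^mZ$, independence of the references gives the telescopic identity
$$
I(R^n\!:\!O)-I(U^n\!:\!O)=\sum_{i=1}^n\bigl[I(R_i\!:\!OU_{<i}R_{>i})-I(U_i\!:\!OU_{<i}R_{>i})\bigr].
$$
For $O=C^mZ$, Lemma \ref{loss}A bounds the $i$-th term from above by $I(R_i\!:\!\tilde T_i)-I(U_i\!:\!\tilde T_i)$. This never exceeds $2\log d_A$, and by (\ref{inv}) and (F1) it is $o(1)$ for all but $o(n)$ indices.

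For $O=B^mZ$, Lemma \ref{loss}A applied to the decoder, together with (F1), bounds each term from below by $c_*-c_0-o(1)$. Using (\ref{full}), we obtain
\begin{align}
I(U^n\!:\!C^mZ)&\ge I(R^n\!:\!C^mZ)-o(n),\label{keep}\\
I(U^n\!:\!B^mZ)&\le nc_0+o(n).\label{lose}
\end{align}

\emph{Step 5: the real letters.} Compare (\ref{full}) with (\ref{chain2}) for $U=R^n$. This gives
\begin{equation}\label{indep}
\sum_jI(ZB_{<j}\!:\!B_j)=o(m),\qquad\sum_jI(\Phi_k,\beta_j)=mc_*+o(m).
\end{equation}
By the uniqueness in Lemma \ref{opt}, $\beta_j=\rho_\Psi+o(1)$ for all but $o(m)$ indices $j$.

Let $F_j=U^nZB_{<j}$. We use the chain rule, then (\ref{keep}), and then Lemma \ref{loss}B with (\ref{full}) and (\ref{indep}):
$$
\sum_jI(F_j\!:\!C_j)\ge I(U^n\!:\!C^mZ)\ge I(R^n\!:\!C^mZ)-o(m)\ge\sum_jI(\DD_k\Phi_k,\beta_j)-o(m).
$$
Each term on the left is at most the corresponding term on the right. Hence all but $o(m)$ indices $j$ satisfy both
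$$
\beta_j=\rho_\Psi+o(1)\quad\text{and}\quad I(F_j\!:\!C_j)\ge I(R\!:\!C)_{\tilde J}-o(1).
$$

Fix such a $j$. The state of $F_jA_j$ is obtained from the canonical purification of $\beta_j$ by a channel $\mathcal{Q}:R\to F_j$. So the states of $F_jB_j$ and $F_jC_j$ are within $o(1)$ of $\mathcal{Q}(J)$ and $\mathcal{Q}(\tilde J)$ in trace norm. The dimensions of $B$ and $C$ are fixed. Therefore (F1) and (F2) provide a channel $\mathcal{Q}':F_j\to R$ such that $\MM=\mathcal{Q}'\mathcal{Q}$ satisfies $\MM(\tilde J)=\tilde J+o(1)$. By data processing, (\ref{gap}) and compactness,
$$
I(F_j\!:\!B_j)\ge I(R\!:\!B)_{\MM(J)}-o(1)\ge c_0+\delta-o(1).
$$
Now (\ref{chain2}) for $U=U^n$ and (\ref{indep}) give $I(U^n\!:\!B^mZ)\ge m(c_0+\delta)-o(m)$. This contradicts (\ref{lose}), since $m/n\to1$.
\end{proof}

\begin{remark}
The constant $c$ comes from a compactness argument and is not explicit. Explicit bounds for particular channels are given in Section 6. We do not claim that $(*)$ is necessary for instability.
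\end{remark}

\subsection{Particular and generic channels}

The erasure channel $\er$, $d\ge2$, maps a state $\rho$ on $\mathbb{C}^d$ to the state $(1-p)\rho\oplus p|e\rangle\langle e|$ on $\mathbb{C}^d\oplus\mathbb{C}e$. The amplitude damping channel $\ad$ has the Kraus operators
$$
K_0=|0\rangle\langle0|+\sqrt{1-\gamma}\,|1\rangle\langle1|,\qquad K_1=\sqrt\gamma\,|0\rangle\langle1|.
$$

\begin{corollary}\label{examples}
The conclusion of Theorem \ref{main} holds for
\begin{itemize}
\item[a)] the erasure channel $\er$ with $0<p<1$;
\item[b)] the amplitude damping channel $\ad$ with $0<\gamma<1$;
\item[c)] every channel in a relatively open dense subset of the boundary of the set of channels from $\mathbb{C}^d$ to $\mathbb{C}^d$, for each $d\ge2$.
\end{itemize}
\end{corollary}

\begin{proof}
The channels in a) and b) are injective, $\Psi(I)$ is invertible, and $\GG_\Psi\ne\mathbb{C}I$. It remains to find the Hermitian elements $b$ of $\Al_\Psi$.

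a) The space $\KK_\Psi$ is spanned by the embedding $\iota$ of $\mathbb{C}^d$ and the operators $|e\rangle\langle v|$. The latter are its only elements of rank at most one. So $be\in\mathbb{C}e$, and then $b\iota\in\mathbb{C}\iota$. Hence $\Psi^*(b)$ is a scalar.

b) The only elements of $\KK_\Psi$ of rank at most one are the multiples of $K_1$. So $b$ is diagonal. Then $bK_0\in\mathbb{C}K_0$, and $b$ is a scalar.

c) Consider the injective channels for which $\KK_\Psi$ is the Hilbert--Schmidt orthogonal complement $M^\perp$ of an invertible matrix $M$. They form a relatively open subset of the boundary. For such a channel, $b\in\Al_\Psi$ implies $b^*M\in\mathbb{C}M$, so $\Al_\Psi=\mathbb{C}I$. The space $M^\perp$ contains an invertible matrix, namely $(M^*)^{-1}$ times a traceless unitary. Hence $\dim\GG_\Psi\ge d^2-1>1$. Since $\Psi$ is onto, $\Psi(I)$ is invertible. So Theorem \ref{main} applies.

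To prove density, take any boundary channel. Its Kraus operators are orthogonal to some $M_0\ne0$. Choose an invertible $M$ close to $M_0$ and project them onto $M^\perp$. Adjoin small multiples of a basis of $M^\perp$, and the operator $\sqrt s\,K$ with an invertible $K\in M^\perp$. The determinant of the resulting completely positive map is a nonzero polynomial in $s$, so the map is injective for some arbitrarily small $s>0$. Multiplying all Kraus operators on the right by $(\sum_aK_a^*K_a)^{-1/2}$ gives a nearby channel of the required kind.
\end{proof}

\subsection{Stable channels and Pauli channels}

Let $W_x$, $x\in\mathbb{G}=\mathbb{F}_2^{2\ell}$, be the Hermitian Pauli operators on $\ell$ qubits. They satisfy $W_gW_xW_g=(-1)^{[g,x]}W_x$, where $[\cdot,\cdot]$ is the symplectic form. A \emph{Pauli channel} is a channel $\rho\mapsto\sum_xp_xW_x\rho W_x$. Its \emph{error set} is $\Sigma=\{x:p_x>0\}$.

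\begin{proposition}\label{pos}
A channel $\Psi$ with $Q(\Psi)>0$ is stable if it is strictly positive, or if it is a Pauli channel whose error set is a coset of a subgroup of $\mathbb{G}$.
\end{proposition}

\begin{proof}
By (\ref{ea}) only a lower bound on the rate is needed. Near $\Psi$ we have $Q(\Phi)\ge Q(\Psi)/2$. So it suffices to simulate $\Psi^{\otimes n}$ using $\Phi^{\otimes n}$ and noiseless quantum communication at a rate that vanishes as $\Phi\to\Psi$. Fix $\delta\in(0,1/4)$.

Assume first that $\KK_\Phi\subseteq\KK_\Psi$, which is automatic if $\Psi$ is strictly positive. Here we use the mixing argument of \cite[Section VI]{LS}. For $\Phi$ close to $\Psi$ we can write $\Psi=(1-\delta)\Phi+\delta\Upsilon$ with a channel $\Upsilon$. The sender marks each position independently with probability $\delta$. She transmits the list of marks and the marked inputs noiselessly, and the other inputs through $\Phi$. The receiver applies $\Upsilon$ at the marked positions. The asymptotic cost is $h_2(\delta)+\delta\log d_A$ per position.

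Now let $\Psi$ be a Pauli channel with a coset as its error set. After a Pauli rotation of the output we may assume that $\Sigma$ is a subgroup. Let $V=\sum_xW_x\otimes|v_x\rangle$ be a Stinespring isometry of $\Phi$ close to one of $\Psi$. For $c\in\mathbb{G}/\Sigma$ let $V_c$ be the part of this sum with $x\in c$. Then $\epsilon:=\max_{c\ne0}\|V_c\|\to0$ as $\Phi\to\Psi$.

The symplectic complement $\Sigma^\perp$ is the dual group of $\mathbb{G}/\Sigma$. Averaging $W_gV^*VW_g=I$ over $g\in\Sigma^\perp$ therefore gives $\sum_cV_c^*V_c=I$. Choose representatives $x_c\in c$ with $x_0=0$. The channel
$$
\Phi'(\rho)=\sum_cW_{x_c}\Tr_E(V_c\rho V_c^*)W_{x_c}
$$
tends to $\Psi$ and satisfies $\KK_{\Phi'}\subseteq\KK_\Psi$. By the first part it suffices to simulate $\Phi'^{\otimes n}$.

Choose $g_1,\dots,g_k\in(\Sigma^\perp)^n$ such that the syndrome $\mathrm{syn}(\mathbf{c})=([g_l,\mathbf{c}])_{l\le k}$ separates all strings $\mathbf{c}\in(\mathbb{G}/\Sigma)^n$ of weight at most $\delta n$. A random choice and the union bound show that this is possible with
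$$
k\log2\le n\bigl(h_2(2\delta)+2\delta\log|\mathbb{G}|\bigr)+O(1).
$$

The sender prepares $k$ qubits in the uniform superposition of the basis vectors $|u\rangle$. Controlled on $u$, she applies the Pauli operator with label $\sum_lu_lg_l$ to her input. She sends the input through $\Phi^{\otimes n}$ and the $k$ qubits noiselessly. The receiver applies the same controlled operator, followed by Hadamard gates on the $k$ qubits. The resulting isometry is
$$
\sum_{\mathbf{c}}|\mathrm{syn}(\mathbf{c})\rangle\otimes V_{c_1}\otimes\dots\otimes V_{c_n}.
$$
He measures the syndrome, finds the corresponding string of weight at most $\delta n$ if there is one, and applies the operators $W_{x_{c_i}}$. This reproduces $\Phi'^{\otimes n}$ except for the terms of weight greater than $\delta n$. Their total norm is at most $|\mathbb{G}|^n\epsilon^{\delta n}$, which tends to zero when $\Phi$ is close enough to $\Psi$.

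Both costs vanish as $\delta\to0$.
\end{proof}

\begin{theorem}\label{pauli}
An injective Pauli channel with positive quantum capacity is stable if and only if its error set is a coset of a subgroup of $\mathbb{G}$.
\end{theorem}

\begin{proof}
Sufficiency is Proposition \ref{pos}. For necessity we verify $(*)$ when $\Sigma$ is not a coset. By covariance and Lemma \ref{opt}, $\rho_\Psi$ is maximally mixed.

The algebra $\Al_\Psi$ is invariant under conjugation by Pauli operators, so it is spanned by the Pauli operators that it contains. These are the $W_x$ with $x$ in the subgroup $\Sigma_0=\{x:x+\Sigma=\Sigma\}$. In particular, $\Psi^*(\Al_\Psi)\subseteq\Al_\Psi$.

The space $\GG_\Psi$ is spanned by the $W_x$ with $x\in\Sigma+\Sigma$. If $\Sigma$ is not a coset, then $\Sigma+\Sigma\not\subseteq\Sigma_0$. So $(*)$ holds with $\mathcal{T}$ the trace-preserving conditional expectation onto $\Al_\Psi$.
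\end{proof}

For example, a weakly noisy qubit Pauli channel is stable when its errors are $\{I,Z\}$ or $\{I,X,Y,Z\}$, and unstable when they are $\{I,X,Z\}$.

\section{The size of the jump}

The upper bounds in this section allow free forward classical communication.

\subsection{Simulation of erasure channels}

\begin{proposition}\label{conv}
Let $(\Phi,\DD)$ be an admissible pair, $0<p<1$ and $2(1-p)\log d>7$. Then
$$
\Rcc(\Phi\to\er)\le\frac{\max_\rho\,[I(\Phi,\rho)-I(\DD\Phi,\rho)]}{2(1-p)\log d-7}.
$$
\end{proposition}

\begin{proof}
Apply a code with error $\eta$ to $\phi^{\otimes n}$, where $\phi$ is maximally entangled. Below, $o(1)$ refers to $\eta\to0$ and is uniform in the code. By (\ref{chain1}), its analogue for $C^m$, and Lemma \ref{loss}B, it suffices to prove that for every $i$
\begin{equation}\label{letter}
I(R_i\!:\!B^mZR_{<i})-I(R_i\!:\!C^mZR_{<i})\ge2(1-p)\log d-7-o(1).
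\end{equation}

Write $R=R_i$ and $T=B^mZR_{<i}$. Let $\omega$ be the state of $RT$, and put $\sigma=d^{-1}I_R\otimes\omega_T$. Let $\tilde\omega$ and $\tilde\sigma$ be their images under $\DD^{\otimes m}$.

Let $S$ be a Stinespring isometry of the channel $T\to B'$ that decodes the $i$-th letter. On $RB'$ consider the projectors
$$
\Pi=|\phi\rangle\langle\phi|,\qquad P^\perp=I_R\otimes(I_{B'}-|e\rangle\langle e|)-\Pi.
$$
Then
$$
\omega[S^*P^\perp S]\le\eta,\qquad\omega[S^*\Pi S]\ge1-p-\eta,\qquad\sigma[S^*\Pi S]\le d^{-2}.
$$

Fix $u\in[2,d^2]$. Let $Y$ be an optimal test for $E_u(\tilde\omega\|\tilde\sigma)$, chosen diagonal in $Z$, and put $y=(\DD^*)^{\otimes m}(Y)$. Thus $\omega[y]-u\,\sigma[y]=E_u(\tilde\omega\|\tilde\sigma)\ge0$, and so $\sigma[y]\le1/u$.

Write $y=\sum_{k,l}|k\rangle\langle l|_R\otimes y_{kl}$ and $\bar y=d^{-1}\sum_ky_{kk}$. Let $\Omega$ be a vector purifying $\omega$. Lemma \ref{basic} with $X=(S^*P^\perp S)^{1/2}$ gives $\|P^\perp Sy_{kl}\Omega\|=o(1)$ for all $k,l$. For every operator $r$ on $R$ we have
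$$
\Pi r=d^{-1}(\Tr r)\,\Pi+\Pi rP^\perp.
$$
Therefore
\begin{equation}\label{cross}
|\langle S\Omega|\Pi Sy\Omega\rangle|=|\langle S\Omega|\Pi S\bar y\Omega\rangle|+o(1)\le\omega[\bar y]^{1/2}+o(1)\le u^{-1/2}+o(1),
\end{equation}
where we used $0\le\bar y\le I$ and $\omega[\bar y]=\sigma[y]$.

So the test $y$ and successful decoding are almost disjoint events. We combine them into the test
$$
y'=S^*\bigl(\Pi+(I-\Pi)SyS^*(I-\Pi)\bigr)S,\qquad0\le y'\le I.
$$
By (\ref{cross}),
$$
\omega[y']\ge1-p+\omega[y]-2u^{-1/2}-o(1).
$$
Since $(I-\Pi)SyS^*(I-\Pi)\le2SyS^*+2\Pi$, we also have $\sigma[y']\le2\sigma[y]+3d^{-2}$. Hence
$$
E_{u/2}(\omega\|\sigma)\ge E_u(\tilde\omega\|\tilde\sigma)+1-p-\frac{2}{\sqrt u}-\frac{3u}{2d^2}-o(1).
$$

We have $\tilde\omega\le d^2\tilde\sigma$, so $E_u(\tilde\omega\|\tilde\sigma)=0$ for $u\ge d^2$. By (F3),
$$
I(R\!:\!T)\ge\int_2^{d^2}E_{u/2}(\omega\|\sigma)\frac{du}u,\qquad
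I(R\!:\!C^mZR_{<i})\le1+\log2+\int_2^{d^2}E_u(\tilde\omega\|\tilde\sigma)\frac{du}u.
$$
Subtracting gives (\ref{letter}), since $2\log2+2\sqrt2+5/2<7$.
\end{proof}

\begin{theorem}\label{erasure}
Let $\Upsilon$ be an injective channel that is degradable or antidegradable. Let $0<p<1$ and $(1-p)\log d>7/2$. As $\Phi$ tends to $\Upsilon$ through strictly positive channels,
$$
\frac{Q(\Upsilon)}{(1-p)\log d+\log2}\le\liminf\RR(\Phi\to\er)\le\limsup\Rcc(\Phi\to\er)\le\frac{Q(\Upsilon)}{(1-p)\log d-7/2}.
$$
In particular, for $\Upsilon=\er$ with fixed $p<1/2$, all limit points of the three simulation rates equal
$$
\frac{1-2p}{1-p}+O\Bigl(\frac1{\log d}\Bigr).
$$
\end{theorem}

\begin{proof}
For the lower bound the sender chooses the erasure pattern herself. She transmits it, together with the unerased inputs, by a quantum code for $\Phi$. It remains to use $Q(\Phi)\to Q(\Upsilon)$.

For the upper bound let $\DD_0$ be a degrading map if $\Upsilon$ is degradable, and let $\DD_0=\id$ if it is antidegradable. In both cases Lemma \ref{adm} applies, and
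$$
\max_\rho\,[I(\Upsilon,\rho)-I(\DD_0\Upsilon,\rho)]=2Q(\Upsilon).
$$
In the degradable case this is the Devetak--Shor formula \cite{DS}. In the antidegradable case both sides vanish. Apply Proposition \ref{conv} to $(\Phi,\DD_\Phi)$, let $\Phi\to\Upsilon$, and then let $s\to0$.

The last assertion follows from $Q(\er)=(1-2p)\log d$.
\end{proof}

Thus, after an arbitrarily small full-rank perturbation of an erasure channel, the optimal strategy for large $d$ is to correct all the noise and then create the erasures again.

\subsection{Simulation by antidegradable channels}

\begin{theorem}\label{zero}
Let $\Phi=(1-\varepsilon)\Phi_0+\varepsilon\Delta_B$, where $\Phi_0:A\to B$ is antidegradable and $\varepsilon\in(0,1]$. Let $\Psi:A'\to B'$ be a channel such that $\KK_\Psi$ is not spanned by operators of rank one. Then there is $\eta_0>0$ such that every $(1,m)$-code for simulating $\Psi$ by $\Phi$ has error at least $\eta_0$, for all $m$. In particular, $\Rcc(\Phi\to\Psi)=0$.
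\end{theorem}

The hypothesis on $\Psi$ says that the support of its Choi state is not spanned by product vectors. This is the condition used in the range criterion for entanglement \cite{Hor}.

\begin{proof}
Put $\DD=\sqrt{1-\varepsilon}\,\id+(1-\sqrt{1-\varepsilon})\Delta_B$ and $\Phi_1=\DD\Phi_0$, so that $\Phi=\DD\Phi_1$. Antidegradability gives a channel $\Gamma_0:A\to BB$ with both marginals equal to $\Phi_0$. The strictly positive channel $(\DD\otimes\DD^2)\Gamma_0$ shows that the pair $(\Phi_1,\DD)$ is admissible.

Suppose that there are $(1,m_k)$-codes with decoders $\Lambda_{k,z}$ and errors tending to zero. Apply them to a maximally entangled state $\phi_{RA'}$. Let $\omega_k$ be the state of $RB^{m_k}Z$ after the encoder and $\Phi_1^{\otimes m_k}$. For $b\in\BB(\HH_{B'})$ put
$$
\lambda_k(b)=\sum_z(\DD^*)^{\otimes m_k}\bigl(\Lambda_{k,z}^*(b)\bigr)\otimes|z\rangle\langle z|.
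$$
Let $\mathcal{Y}$ be the $C^*$-algebra generated by the bounded sequences $\lambda(b)=(\lambda_k(b))_k$. Let $\omega$ be a weak-$*$ limit point of the sequence of states $\omega_k$ on $\BB(\HH_R)\otimes\mathcal{Y}$. Then $\omega[\lambda(O)]=J[O]$ for every operator $O$ on $RB'$, where $J=\Psi(\phi)$.

Let $P$ be the support projector of $J$, and put $G=\lambda(I-P)$. For a contraction $b$, the operator $\lambda_k(b)$ has the form required of $y$ in Lemma \ref{basic}. Applying that lemma once for each factor, we get $\omega[w^*Gw]=0$ for every product $w=\lambda(b_1)\cdots\lambda(b_l)$.

Pass to the GNS representation of $\omega$. It acts on a space $\HH_R\otimes\HH_0$ with cyclic vector $\Omega$. Let $\mathcal{W}$ be the von Neumann algebra on $\HH_0$ generated by $\mathcal{Y}$. We have shown that $G$ vanishes on $\mathcal{W}\Omega$. Since $G$ commutes with the commutant $\mathcal{W}'$, it vanishes on the closed span of $\mathcal{W}'\mathcal{W}\Omega$. Let $q$ be the projector onto this span. Then
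$$
Gq=0,\qquad q\Omega=\Omega.
$$
The projector $q$ commutes with both $\mathcal{W}$ and $\mathcal{W}'$. So its matrix entries with respect to $\HH_R$ lie in the centre of $\mathcal{W}$.

Let $\chi$ be a pure state of the $C^*$-algebra $\mathcal{W}$. It satisfies $\chi(aw)=\chi(a)\chi(w)$ for central $a$. Hence $q_\chi=(\id\otimes\chi)(q)$ is a projector on $\HH_R$. If $\sigma_\chi$ is the density operator of the state $\chi\circ\lambda$ on $B'$, then
\begin{equation}\label{slice}
(\Tr\otimes\chi)\bigl(q\lambda(O)q\bigr)=\Tr\,(q_\chi\otimes\sigma_\chi)O
\end{equation}
for all $O$.

Let $P_1\le P$ be the projector onto the span of the product vectors in $\Ran P$. Taking $O=I-P$ in (\ref{slice}) shows that $q_\chi\otimes\sigma_\chi$ is supported in $\Ran P$. Being a product operator, it is then supported in $\Ran P_1$. So (\ref{slice}) vanishes for $O=I-P_1$ and every pure $\chi$.

Therefore the positive operator $q\lambda(I-P_1)q$ is zero. Evaluating it at $\Omega$ gives $J[I-P_1]=0$, that is, $P_1=P$. This contradicts the hypothesis on $\KK_\Psi$.

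Finally, an $(n,m)$-code yields a $(1,m)$-code with no larger error. So the rate is zero.
\end{proof}

\begin{corollary}
Let $\Psi=\er$ with $1/2\le p<1$, or $\Psi=\ad$ with $1/2\le\gamma<1$. Then $\RR(\Psi\to\Psi)=1$, whereas
$$
\Rcc\bigl((1-\varepsilon)\Psi+\varepsilon\Delta_B\to\Psi\bigr)=0\quad\text{for every }\varepsilon\in(0,1].
$$
\end{corollary}

\begin{proof}
These channels are antidegradable. The rank-one elements of $\KK_\Psi$ were found in the proof of Corollary \ref{examples}, and they do not span $\KK_\Psi$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{LS} D.~Leung, G.~Smith, Continuity of quantum channel capacities, Commun. Math. Phys. \textbf{292} (2009) 201.
\bibitem{Sh} M.E.~Shirokov, Uniform continuity bounds for information characteristics of quantum channels depending on input dimension and on input energy, J. Phys. A \textbf{52} (2019) 014001.
\bibitem{SW} V.~Singh, M.M.~Wilde, Two-way assisted quantum and secret-key capacities from bipartite state distillation, arXiv:2612.25102.
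\bibitem{KW} D.~Kretschmann, R.F.~Werner, Tema con variazioni: quantum channel capacity, New J. Phys. \textbf{6} (2004) 26.
\bibitem{BDHSW} C.H.~Bennett, I.~Devetak, A.W.~Harrow, P.W.~Shor, A.~Winter, The quantum reverse Shannon theorem and resource tradeoffs for simulating quantum channels, IEEE Trans. Inf. Theory \textbf{60} (2014) 2926.
\bibitem{BCR} M.~Berta, M.~Christandl, R.~Renner, The quantum reverse Shannon theorem based on one-shot information theory, Commun. Math. Phys. \textbf{306} (2011) 579.
\bibitem{SS} L.~Schmitt, D.~Sutter, Distillable entanglement is continuous, arXiv:2610.35722.
\bibitem{EK} B.~Eastin, E.~Knill, Restrictions on transversal encoded quantum gate sets, Phys. Rev. Lett. \textbf{102} (2009) 110502.
\bibitem{Mar} I.~Marvian, Coherence distillation machines are impossible in quantum thermodynamics, Nat. Commun. \textbf{11} (2020) 25.
\bibitem{FL} K.~Fang, Z.-W.~Liu, No-go theorems for quantum resource purification: new approach and channel theory, PRX Quantum \textbf{3} (2022) 010337.
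\bibitem{Has} M.B.~Hastings, Notes on some questions in mathematical physics and quantum information, arXiv:1404.4327.
\bibitem{FR} O.~Fawzi, R.~Renner, Quantum conditional mutual information and approximate Markov chains, Commun. Math. Phys. \textbf{340} (2015) 575.
\bibitem{Fr} P.E.~Frenkel, Integral formula for quantum relative entropy implies data processing inequality, Quantum \textbf{7} (2023) 1102.
\bibitem{HT} C.~Hirche, M.~Tomamichel, Quantum R\'enyi and $f$-divergences from integral representations, Commun. Math. Phys. \textbf{405} (2024) 208.
\bibitem{Ran} T.~Ransford, \emph{Potential Theory in the Complex Plane}, Cambridge University Press, 1995.
\bibitem{MOS} E.~Mossel, K.~Oleszkiewicz, A.~Sen, On reverse hypercontractivity, Geom. Funct. Anal. \textbf{23} (2013) 1062.
\bibitem{CS} E.~Christensen, A.M.~Sinclair, Representations of completely bounded multilinear operators, J. Funct. Anal. \textbf{72} (1987) 151.
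\bibitem{KSW} D.~Kretschmann, D.~Schlingemann, R.F.~Werner, The information-disturbance tradeoff and the continuity of Stinespring's representation, IEEE Trans. Inf. Theory \textbf{54} (2008) 1708.
\bibitem{KI} M.~Koashi, N.~Imoto, Compressibility of quantum mixed-state signals, Phys. Rev. Lett. \textbf{87} (2001) 017902.
\bibitem{DS} I.~Devetak, P.W.~Shor, The capacity of a quantum channel for simultaneous transmission of classical and quantum information, Commun. Math. Phys. \textbf{256} (2005) 287.
\bibitem{Hor} P.~Horodecki, Separability criterion and inseparable mixed states with positive partial transposition, Phys. Lett. A \textbf{232} (1997) 333.
\end{thebibliography}

\end{document}
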